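# Algorithm design without a multiplier state for optimization problems with linear equality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linearly convergent gradient-based algorithms for equality-constrained optimization store a model of the Lagrange multiplier in addition to the iterate. For time-invariant algorithms, the internal model principle forces this. We ask whether time-varying, adaptively chosen coefficients can replace the extra states, and we show that they cannot. For sector-bounded gradients, the least number of oracle calls with which an algorithm with one state vector reaches accuracy $\epsilon$ is $(1+o(1))\log^2(1/\epsilon)/(4ab)$. Here $e^{-a}$ is the rate of gradient descent and $e^{-b}$ is the Chebyshev rate of the constraint matrix. We synthesize an algorithm that attains this limit, using half as many matrix-vector products as the gradient method with increasingly accurate Chebyshev projections. The squared logarithm is also unavoidable for smooth strongly convex objectives, even if the coefficients are chosen with full knowledge of the problem.

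## I. Introduction

An optimization algorithm can be regarded as a controller that must find an unknown equilibrium of an uncertain plant [1], [2]. This viewpoint explains why algorithms have the states that they have. To reject a constant signal, a time-invariant controller needs an internal model of that signal [3], and the model occupies memory.

Ozaslan, Wu, Chen, Georgiou, and Jovanović [4] developed this idea for problems with $n$ variables and linear equality constraints; see also [5]. The gradient at the solution acts as a step disturbance. They showed that a time-invariant algorithm must have a pole at $z=1$ on the null space of the constraint matrix and a blocking zero at $z=1$ on its range. Their algorithm has $3n$ states, and gradient descent-ascent has one state per variable and one per constraint. In the related consensus setting, one state vector is known to be insufficient for time-invariant algorithms [6]. With unrestricted memory, the optimal complexity is $\Theta(\sqrt{\kappa_f\kappa_E}\log(1/\epsilon))$, where $\kappa_f$ and $\kappa_E$ are the condition numbers of the objective and of the symmetrized constraint matrix [7], [8].

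Limitations of time-invariant designs often disappear when coefficients vary. Periodic controllers enlarge gain margins [9], stepsize schedules accelerate gradient descent without momentum [10], and negative stepsizes make descent-ascent converge on bilinear games [11]. Time variation also helps with constraints. Performing more and more consensus steps between gradient steps gives an exact method with one state vector and complexity $O(\log^2(1/\epsilon))$ [12]. The same squared logarithm appears in accelerated penalty methods [13]. To our knowledge, no lower bound has excluded a better schedule that restores linear convergence.

In this paper, we determine what can be achieved with $n$ states. For the sector-bounded class used in the synthesis of [4], we find the optimal complexity together with its leading constant. For smooth strongly convex functions, we show that the lower bound of [7] grows by a factor of order $\log(1/\epsilon)$. Both results allow coefficients of any sign and size, and they require accuracy only of the last iterate.

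Section II describes the problem and the algorithms. Section III derives the performance limits and an algorithm that attains the first of them. Section IV lists open questions, and the Appendix contains the proofs of the lower bounds.

## II. Problem formulation and a class of algorithms

We study the problem
$$
\operatorname*{minimize}_{x\in\mathbb R^n}\ f(x)\quad\text{subject to}\quad Ex=0, \tag{1}
$$
with fixed parameters $0<m<L$ and $0<\underline\sigma<\bar\sigma$. We write $\mathcal N(E)$ and $\mathcal R(E)$ for the null space and range of $E$.

**Assumption 1.** The matrix $E$ is symmetric, and its nonzero eigenvalues lie in $\mathcal I:=[\underline\sigma,\bar\sigma]$.

The objective satisfies one of the next two assumptions.

**Assumption 2.** The function $f$ is $m$-strongly convex and $L$-smooth.

**Assumption 3.** The function $f$ is continuously differentiable. There is a point $x^\star\in\mathcal N(E)$ with $\nabla f(x^\star)\in\mathcal R(E)$ such that $\Delta(e):=\nabla f(x^\star+e)-\nabla f(x^\star)$ satisfies
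$$
\langle\Delta(e)-me,\ Le-\Delta(e)\rangle\ge0\quad\text{for all }e. \tag{2}
$$

Assumption 2 implies Assumption 3, which is the sector condition required by the circle criterion. Under either one, $x^\star$ is the unique solution of (1). With $\kappa_f:=L/m$ and $\kappa_E:=\bar\sigma/\underline\sigma$, define
$$
a:=\log\frac{\kappa_f+1}{\kappa_f-1},\qquad
\hat a:=\log\frac{\sqrt{\kappa_f}+1}{\sqrt{\kappa_f}-1},\qquad
b:=\log\frac{\sqrt{\kappa_E}+1}{\sqrt{\kappa_E}-1}.
$$
For $\alpha:=2/(L+m)$ and $\rho:=e^{-a}$, inequality (2) is equivalent to $\|e-\alpha\Delta(e)\|\le\rho\|e\|$.

### A. Algorithm representation

An *algorithm with $n$ states* passes one vector $\xi^k\in\mathbb R^n$ from each iteration to the next:
$$
x^k=C_k(E)\xi^k,\qquad
\xi^{k+1}=A_k(E)\xi^k-B_k(E)\nabla f(x^k). \tag{3}
$$
Here $A_k,B_k,C_k$ are real polynomials with $A_k(0)=C_k(0)=1$. They may be selected by any deterministic rule that uses $E$ and all function values and gradients observed so far. Temporary vectors are allowed within an iteration.

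The normalization at zero makes the update commute with translations along the feasible set. It also covers constraints $Ex=q$: if $A_k(\sigma)=1-\sigma\tilde A_k(\sigma)$, replace $A_k(E)\xi$ with $\xi-\tilde A_k(E)(E\xi-q)$, and do the same for $C_k$.

The class (3) is the memoryless, time-varying counterpart of the class in [4]. It contains the nested iteration of [12] and the penalty iteration
$$
x^{k+1}=x^k-\alpha_k\nabla f(x^k)-\beta_kEx^k \tag{4}
$$
with arbitrary real $\alpha_k$ and $\beta_k$.

### B. Design specifications

*1) Cost.* Iteration $k$ is charged one gradient evaluation and
$$
\ell_k:=\max\{\deg A_k,\ \deg B_k+\deg C_k\}
$$
products with $E$, where $\deg0:=0$. This is the degree of the iteration in $E$. That many products suffice: compute $E^j\xi^k$ for $j\le\deg C_k$, evaluate the gradient, and finish by Horner's rule. The number of oracle calls used to produce $x^k$ is
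$$
N_k:=\deg C_k+\sum_{j<k}(\ell_j+1).
$$

*2) Accuracy.* The algorithm must stop at an index $K$ with
$$
\|x^K-x^\star\|\le\epsilon R,\qquad R:=\|\xi^0-x^\star\|+\alpha\|\nabla f(x^\star)\|. \tag{5}
$$

Let $N_{\rm sec}(\epsilon)$ be the least $N$ for which some algorithm (3) achieves (5) with $N_K\le N$ for every $n$, every $\xi^0$, and every problem satisfying Assumptions 1 and 3. Define $N_{\rm cvx}(\epsilon)$ in the same way using Assumptions 1 and 2.

## III. Performance limits and algorithm synthesis

We first express the one-state restriction as an identity between polynomials. This identity yields the lower bounds and also indicates how to attain the first of them.

### A. From algorithm to polynomial recursions

Consider an eigenvector of $E$ with eigenvalue $\sigma$ along which $\xi^0$ vanishes. Suppose that the component of $\nabla f(x^k)$ along it equals $\nu_k$ times that of $x^k$, minus an input $u_k$. Set
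$$
\Gamma_k:=\frac{C_{k+1}(A_k-\nu_kB_kC_k)}{C_k},\qquad
T_k:=C_{k+1}B_k,\qquad
T_{kj}:=\Gamma_{k-1}\cdots\Gamma_{j+1}T_j .
$$
Both $\Gamma_k$ and $T_k$ have degree at most $N_{k+1}-N_k$, where the degree of a quotient is the difference of the degrees. The denominators cancel in $T_{kj}$, so it is a polynomial of degree at most $N_k-N_j$.

By (3), the component of $x^k$ is $X_k(\sigma)$, where $X_k:=\sum_{j<k}T_{kj}u_j$ is the *response* to $u$. As rational functions,
$$
X_{k+1}=\Gamma_kX_k+T_ku_k. \tag{6}
$$
With $\alpha_k:=B_k(0)$, we have $\Gamma_k(0)=1-\alpha_k\nu_k$ and $T_k(0)=\alpha_k$.

We write $\|P\|:=\max_{\mathcal I}|P|$ and use the following classical facts.

**Lemma 1.** *Let $P$ be a real polynomial of degree at most $\ell$.*

*(i) We have $|P(0)|\le\cosh(\ell b)\|P\|$, with equality for the degree-$\ell$ Chebyshev polynomial of $\mathcal I$.*

*(ii) If $M>\ell$ and $\sigma_1,\dots,\sigma_M$ are the Chebyshev nodes of $\mathcal I$, then $\|P\|^2\le2\sum_iP(\sigma_i)^2$.*

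*(iii) On any compact interval $\mathcal V$ and for any real $c$,*
$$
\max_{\mathcal V}|P'|\le\frac{2\ell^2}{|\mathcal V|}\max_{\mathcal V}|P|,\qquad
\max_{\mathcal V}|P|\le\frac{2(\ell+1)^2}{|\mathcal V|}\max_{\nu\in\mathcal V}|(\nu-c)P(\nu)|.
$$

*Proof.* Part (i) and the first bound in (iii) are the inequalities of Chebyshev and Markov [14]. For (ii), expand $P$ in Chebyshev polynomials and use their discrete orthogonality and the Cauchy–Schwarz inequality. For the last bound, moving $c$ to the nearest point of $\mathcal V$ does not increase the right side. Then $P$ is a difference quotient of $(\nu-c)P$ on $\mathcal V$, and Markov's inequality applies. ∎

### B. Disturbance rejection as a degree constraint

Let $Y_k$ denote the response to the step input $u\equiv1$, and let $Z_{lk}:=\sum_{k\le i<l}T_{li}$. The next lemma replaces the blocking-zero condition of the time-invariant theory.

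**Lemma 2.** *Let $j\le k<l$, and let $U$ be the response to an input that vanishes before time $j$ and at times $k,\dots,l-1$. Then*
$$
|U_k(0)Z_{lk}(0)|\le e^{b(N_l-N_j)}\big(\|U_k\|\|Y_l\|+\|U_l\|\|Y_k\|\big). \tag{7}
$$

*Proof.* With $\Gamma:=\Gamma_{l-1}\cdots\Gamma_k$, recursion (6) gives $U_l=\Gamma U_k$ and $Y_l=\Gamma Y_k+Z_{lk}$. Eliminating $\Gamma$ yields
$$
U_kZ_{lk}=U_kY_l-U_lY_k .
$$
The left side has degree at most $(N_k-N_j)+(N_l-N_k)$. Apply Lemma 1(i). ∎

The polynomials $Y_k$ and $Y_l$ depend on the entire run, but the exponent in (7) counts only the work done between times $j$ and $l$. Earlier work spent on rejecting the disturbance therefore cannot be reused. At accuracy $e^{-t}$, every two effective gradient steps cost about $t/b$ new products. Summing these costs gives the following bounds.

**Proposition 1.** $\displaystyle\liminf_{\epsilon\to0}\frac{N_{\rm sec}(\epsilon)}{\log^2(1/\epsilon)}\ge\frac1{4ab}$.

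**Proposition 2.** *For every sufficiently small $\epsilon$, there is a problem satisfying Assumptions 1 and 2 on which every run of (3) that starts at $\xi^0=0$ and achieves (5) has*
$$
N_K\ge\frac{\log^2(1/\epsilon)}{75\,\hat a\,b}.
$$
*This holds however the polynomials are chosen.*

*Proof.* Both proofs are in the Appendix. ∎

### C. Algorithm synthesis

Inequality (7) charges one accurate projection to *two* gradient steps, whereas nested methods project after every step. The factor of two can be recovered. After a gradient step from a nearly feasible point, the infeasible part of the state approximates $-\alpha\nabla f(x^\star)$. Reflecting this part cancels the disturbance in the next gradient step.

For $\omega\in(0,1)$, let $P_\omega$ be the Chebyshev polynomial of $\mathcal I$ of least degree that, when normalized by $P_\omega(0)=1$, satisfies $\|P_\omega\|\le\omega$. By Lemma 1(i), $\deg P_\omega=\log(1/\omega)/b+O(1)$. Define
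$$
V_0:=I,\qquad V_j:=P_{\rho^2/(2j)}(E)\ \ (j\ge1),\qquad W_j:=P_{\rho^{2j+2}}(E),
$$
and consider the recursion
$$
\begin{aligned}
x^{2j}&=V_j\xi^{2j}, & \xi^{2j+1}&=x^{2j}-\alpha\nabla f(x^{2j}),\\
x^{2j+1}&=W_j\xi^{2j+1}, & \xi^{2j+2}&=2x^{2j+1}-\xi^{2j+1}-\alpha\nabla f(x^{2j+1}).
\end{aligned} \tag{8}
$$
Both iterations have the form (3). The reflection is the one familiar from operator splitting [15].

**Lemma 3.** *Under Assumptions 1 and 3, algorithm (8) satisfies*
$$
\|x^k-x^\star\|\le(k+1)^2\rho^kR,\qquad N_k=\frac{a}{4b}k^2+O(k\log k).
$$

*Proof.* Let $e_k:=\|x^k-x^\star\|$ and $g:=\alpha\nabla f(x^\star)\in\mathcal R(E)$. By (2), $x^k-\alpha\nabla f(x^k)=x^\star-g+w^k$ with $\|w^k\|\le\rho e_k$. Substitution into (8) gives
$$
x^{2j+1}-x^\star=W_j(w^{2j}-g),\qquad
\xi^{2j+2}-x^\star=w^{2j+1}-(I-W_j)w^{2j}-W_jg .
$$
The matrices $V_j$ and $W_j$ fix $x^\star$ and have norm at most one. The vector $(I-W_j)w^{2j}$ lies in $\mathcal R(E)$ and has norm at most $2e_{2j}$. Hence
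$$
e_{2j+1}\le\rho e_{2j}+\rho^{2j+2}\|g\|,\qquad
e_{2j+2}\le\rho^2\,\frac{j+2}{j+1}\,e_{2j}+2\rho^{2j+2}\|g\| .
$$
Induction gives $e_{2j}\le(j+1)^2\rho^{2j}R$, and the error bound follows. The $j$th pair of iterations costs $2ja/b+O(\log(j+2))$ oracle calls, and summing gives $N_k$. ∎

We can now state the main result.

**Theorem 1.** *For all $\kappa_f>1$ and $\kappa_E>1$, as $\epsilon\to0$,*
$$
N_{\rm sec}(\epsilon)=(1+o(1))\,\frac{\log^2(1/\epsilon)}{4ab}, \tag{9}
$$
*and algorithm (8) attains this value. Moreover,*
$$
\frac{\log^2(1/\epsilon)}{75\,\hat a\,b}\ \le\ N_{\rm cvx}(\epsilon)\ \le\ (1+o(1))\,\frac{\log^2(1/\epsilon)}{4ab}. \tag{10}
$$

*Proof.* By Lemma 3, algorithm (8) achieves (5) with $K=\log(1/\epsilon)/a+O(\log\log(1/\epsilon))$. This gives both upper bounds. The lower bounds are Propositions 1 and 2. ∎

**Remark 1.** By (9), the best worst-case error after $N$ oracle calls is $\exp(-(2+o(1))\sqrt{abN})$. By (10), convexity does not restore linear convergence. In particular, no stepsize rule for (4) has a dimension-independent linear rate, even if it uses long, negative, or random steps.

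**Remark 2.** Applying $P_{\rho^k}(E)$ after the $k$th gradient step is the Chebyshev-accelerated version of [12]. It has $N_k\sim ak^2/(2b)$, twice the cost of (8). For comparison, when $\kappa_E<\kappa_f/2$, the $3n$-state algorithm of [4] needs about $\log(1/\epsilon)/a$ products. Giving up the extra states multiplies this count by $\log(1/\epsilon)/(4b)$, which is about $\frac18\sqrt{\kappa_E}\log(1/\epsilon)$ for large $\kappa_E$. The independence from $\kappa_E$ obtained in [4] therefore requires additional states.

**Remark 3.** The bounds in (10) agree in their dependence on $\epsilon$ and $\kappa_E$. They leave a gap between $\sqrt{\kappa_f}$ and $\kappa_f$, which we do not close. The hard problems have dimension polylogarithmic in $1/\epsilon$, and their objectives are not separable over a network.

## IV. Concluding remarks

We showed that time variation is only a partial substitute for an internal model of the multiplier. Algorithms with one state vector can converge root-exponentially in the number of oracle calls, but no faster in the worst case. For sector-bounded gradients, alternating gradient steps with reflected gradient steps is asymptotically optimal. Three questions remain open: the dependence on $\kappa_f$ in (10), the limit for quadratic objectives, and the limit for algorithms that discard their multiplier only once every several gradient evaluations.

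## Appendix

In both proofs, $N\le\log^3(1/\epsilon)$ is the budget of oracle calls and $M:=N+1$. The notation $X\lesssim X'$ means $X\le CN^CX'$, with $C$ independent of $\epsilon$ and of the algorithm.

A *cutoff* is a smooth, compactly supported function $\chi:[0,\infty)\to[0,1]$ that equals one near zero. Taking a slowly varying function of $\log r$ makes $\sup_r(|r\chi'|+|r^2\chi''|)$ as small as desired. Rescaling $r$ preserves this property.

### Proof of Proposition 1

The adversary adds a new orthogonal direction to each gradient, as in the unconstrained lower bound of [16]. Here a small part of each new direction lies in $\mathcal R(E)$.

*1) The adversary.* Scale the objective so that $2mL=m+L$. Then $(1-m)(L-1)=\rho^2/(1-\rho^2)$. Fix $\eta\in(0,1)$ and set $\delta^2:=(1-\eta)\rho^2/(1-\rho^2)$. With the nodes of Lemma 1(ii), let $E$ be diagonal with the following blocks:

- a scalar zero, which supports the unit vector $\xi^0$;
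- $\operatorname{diag}(\sigma_1,\dots,\sigma_M)$, which supports a unit vector $d$ with equal entries;
- $N$ copies of $\operatorname{diag}(0,\sigma_1,\dots,\sigma_M)$, each supporting a unit vector $(\sqrt{1-\eta},\sqrt{\eta/M},\dots,\sqrt{\eta/M})$.

When a new point $x$ is queried, assign to it the unit vector $v_x$ of an unused copy and answer
$$
f(x)=\tfrac12\|x\|^2-\langle d,x\rangle,\qquad \nabla f(x)=x-d-\delta\|x\|v_x .
$$
A repeated query receives the same answer. For a cutoff with small support, these answers are produced by
$$
f(y)=\tfrac12\|y\|^2-\langle d,y\rangle-\delta\sum_{x}\|x\|\,\chi(\|y-x\|)\langle v_x,y-x\rangle,
$$
where the sum is over the distinct nonzero queries.

Since $v_x\perp x$, the pair $e=x$, $\Delta=x-c\delta\|x\|v_x$ satisfies (2) strictly for every $c\in[0,1]$. Hence $f$ satisfies Assumption 3 with $x^\star=0$ if the support of $\chi$ and $\sup|r\chi'|$ are small enough. Also, $R=O(1)$.

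*2) Removal of repeated points.* Apart from the scalar block, each block of $x^k$ is given by a response (6) with $\nu_k=1$. These responses have degree below $M$, so $x^k$ determines them. If $x^j=x^k$ with $j<k$, we can therefore delete steps $j,\dots,k-1$ without affecting (6).

Repeat this until all points are distinct, relabel them, and let $N_k$ accumulate only the retained increments. The first and last points are unchanged, and each retained step now excites a block that was zero before it.

Let $e_k:=\|x^k\|$, and let $t_k\le e_k$ be the norm of the projection of $x^k$ onto $\mathcal N(E)$. Then $t_0=1$ and
$$
t_{k+1}^2=(1-\alpha_k)^2t_k^2+\alpha_k^2(1-\eta)\delta^2e_k^2 . \tag{11}
$$
In particular, $e_k\ge t_k>0$.

The block excited at step $j$ has response $\delta e_jT_{kj}$ at time $k>j$. Thus $T_{kj}$ is still a polynomial of degree at most $N_k-N_j$, and Lemma 2 remains valid. Lemma 1(ii) gives
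$$
\|Y_k\|\lesssim e_k,\qquad \|T_{kj}\|\lesssim e_k/e_j . \tag{12}
$$

*3) Progress on the null space.* Minimizing (11) over $\alpha_k$ yields
$$
t_{k+1}^{-2}\le t_k^{-2}+\frac{1}{(1-\eta)\delta^2e_k^2}\le e^{2a'}t_k^{-2},
\qquad e^{2a'}:=1+\frac1{(1-\eta)\delta^2}. \tag{13}
$$
Note that $a'\to a$ as $\eta\to0$. Put $\lambda_k:=-\log t_k$, so that $\lambda_{k+1}\le\lambda_k+a'$. Call step $k$ *productive* if $\lambda_{k+1}\ge\lambda_k+\eta/N$. At a productive step, the first inequality in (13) implies $e_k\lesssim t_k$.

Let $h:=a'+2\eta$. For $p=0,1,\dots$, let $k_p$ be the first productive step with $\lambda_{k_p}\ge ph$. Until that step, $\lambda$ can cross the level $ph$ by at most $a'$, and it can then gain at most $\eta$ through unproductive steps. Therefore $k_p$ exists whenever $(p+1)h\le\lambda_K$, and
$$
\lambda_i\le(p+1)h-\eta\quad\text{for all }i\le k_p . \tag{14}
$$
It follows that $k_p<k_{p+1}$ and $\lambda_{k_{p+1}}\ge\lambda_{k_p}+\eta$. By (5), the indices $k_0,\dots,k_P$ exist for some $P=\log(1/\epsilon)/h-O(1)$.

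*4) Cost of two levels.* Take $(j,k,l)=(k_p,k_{p+1},k_{p+2})$. Let $U$ be the response to the input that equals one at times $j,\dots,k-1$ and zero otherwise. By (11), $\prod_{j\le i<k}|1-\alpha_i|\le t_k/t_j\le e^{-\eta}$. Hence
$$
U_k(0)=1-\prod_{j\le i<k}(1-\alpha_i)\ge1-e^{-\eta},
$$
and likewise $Z_{lk}(0)\ge1-e^{-\eta}$.

Steps $k$ and $l$ are productive, so $e_k,e_l\lesssim e^{-ph}$. By (14), $e_i\ge e^{-(p+2)h}$ for $i<k$. Thus (12) gives $\|U_k\|,\|U_l\|\lesssim1$ and $\|Y_k\|,\|Y_l\|\lesssim e^{-ph}$. Lemma 2 now yields
$$
b\,(N_{k_{p+2}}-N_{k_p})\ge ph-O(\log N).
$$
Summing over $p=0,\dots,P-2$ counts each oracle call at most twice. Therefore $2bN\ge hP^2/2-O(P\log N)$, that is,
$$
N\ge(1-o(1))\,\frac{\log^2(1/\epsilon)}{4hb}.
$$
Letting $\eta\to0$ completes the proof. ∎

### Proof of Proposition 2

We use Nesterov's chain [17] with a dead zone in each link, a device also used in [18]. A cutoff makes the chain visible only near the solution.

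*1) The problem.* Choose $m<\underline\nu<\bar\nu$ and $\mu>0$ with $\bar\nu+4\mu<L$. Let $\gamma\in(0,1)$ solve $\gamma+1/\gamma=2+\underline\nu/\mu$. As $\underline\nu\to m$ and $4\mu\to L-m$, we have $\gamma\to e^{-\hat a}$, so we may arrange that $\log(1/\gamma)\le1.03\,\hat a$.

Set $\mathcal V:=[\underline\nu,\bar\nu]$ and $r_0:=(1-\gamma^2)^{-1/2}$. Let $\chi$ be a cutoff equal to one on $[0,r_0]$ and zero on $[r_1,\infty)$. For a large integer $J$, put $\tau:=(1-\gamma)\gamma^J$.

Each coordinate has a label $(\sigma,\nu)$, and $E$ and $Q$ are the diagonal matrices with entries $\sigma$ and $\nu$, respectively.

- Block $0$ has $M^2$ coordinates, labeled by the product grid of Chebyshev nodes in $\mathcal I\times\mathcal V$. It supports a vector $d$ with entries $\tau^{-16}/M$.
- Each block $i=1,\dots,J$ has a copy of this grid and one *null coordinate* labeled $(0,\underline\nu)$. It supports a vector $v_i$ with entry $1$ at the null coordinate and $\tau/(5r_1M)$ on the grid.

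With $z_i:=\langle v_i,x\rangle$ and $c_0:=\underline\nu\gamma+\mu(\gamma-\gamma^2-\tau)$, define
$$
f(x):=\tfrac12x^\top Qx-\langle d,x\rangle+\chi(\|x\|)H(x),\qquad
H(x):=-c_0z_1+\frac\mu2\sum_{i=1}^{J-1}(z_i-z_{i+1}-\tau)_+^2 .
$$

The function $H$ is convex and $4\mu(1+\tau^2)$-smooth. For $\|x\|\ge1$, we have $|H(x)|\le C\|x\|^2$ and $\|\nabla H(x)\|\le C\|x\|$, uniformly in $J$ and $N$. Thus, almost everywhere, $\nabla^2f$ differs from $Q+\chi\nabla^2H$ by $O(\sup(|r\chi'|+|r^2\chi''|))$. Fixing a sufficiently slow cutoff, independent of $J$ and $N$, ensures Assumption 2 for large $J$.

The feasible point with null coordinates $\gamma,\gamma^2,\dots,\gamma^J$ has norm below $r_0$, and every link is active there. The definitions of $c_0$, $\gamma$, and $\tau$ give stationarity in the first, interior, and last null coordinates, respectively. This point is therefore $x^\star$, and $R\le C\tau^{-16}$.

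Choose the largest $J$ with $C\epsilon\tau^{-16}<\tau$. Then
$$
\log(1/\tau)=\tfrac1{17}\log(1/\epsilon)-O(1),
$$
and (5) forces block $J$ of $x^K$ to be nonzero.

*2) Structure of a run.* The gradients have the form
$$
\nabla f(x^k)=(Q+\theta_kI)x^k-d-\sum_is_i^kv_i,\qquad
s_i^k:=-\chi(\|x^k\|)\,\frac{\partial H}{\partial z_i}(x^k),
$$
where the scalar $\theta_k$ comes from differentiating $\chi$. Call time $k$ *near* if $\|x^k\|<r_1$. The scalars $\theta_k$ and $s_i^k$ are uniformly bounded, and they vanish unless $k$ is near.

Fix these scalars along the run, and apply Section III-A with $\nu_k=\nu+\theta_k$. The responses are polynomials in $(\sigma,\nu)$ of degree at most $N$ in each variable. Block $0$ of $x^k$ is $Y_k(E,Q)d$. Block $i$ is $S_{i,k}(E,Q)v_i$, where $S_i$ is the response to $s_i$. Lemma 1(ii), applied in each variable, shows that at near times
$$
|Y_k|\lesssim\tau^{16},\qquad |S_{i,k}|\lesssim\tau^{-1}\qquad\text{on }\mathcal I\times\mathcal V. \tag{15}
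$$

Let $k_i$ be the first time with $s_i^k\ne0$. While blocks $i+1,\dots,J$ vanish, only block $i+1$ among them can be excited, and only if $z_i>\tau$. Hence $k_1<\dots<k_J<K$. We claim that, for small $\epsilon$,
$$
N_{k_{i+2}}-N_{k_i}>8\log(1/\tau)/b,\qquad i=1,\dots,J-2. \tag{16}
$$
Summing (16) over odd $i$ gives
$$
N_K\ge(4-o(1))\frac{\log^2(1/\tau)}{b\log(1/\gamma)}.
$$
This proves the proposition, because $1.03\cdot17^2/4<75$. It remains to prove (16), so suppose that it fails for some $i$.

*3) A dichotomy.* Let $p^k\in\mathbb R^2$ consist of the null coordinates of blocks $i$ and $i+1$ of $x^k$, and put $\zeta:=\tau^{7/3}$. Let $k<l$ be consecutive near times in $[k_i,k_{i+2}]$. Choose a unit vector $w\perp(s_i^k,s_{i+1}^k)$, with $w=(0,1)$ if $s_{i+1}^k=0$. We show that at least one of the following holds:
$$
\text{(A)}\ \ |\langle w,p^k\rangle|+|\langle w,p^l\rangle|\lesssim\zeta,
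\qquad\qquad
\text{(B)}\ \ \|p^l-p^k\|\lesssim\zeta .
$$

The input of $U:=w_1S_i+w_2S_{i+1}$ vanishes before $k_i$ and at times $k,\dots,l-1$. Lemma 2, the bounds (15), and the failure of (16) give
$$
|U_k(0,\nu)Z_{lk}(0,\nu)|\lesssim\tau^{-8}\tau^{15}=\zeta^3,\qquad\nu\in\mathcal V .
$$
From now on, all polynomials are evaluated at $\sigma=0$. Set
$$
G(\nu):=\prod_{k<j<l}(1-\alpha_j\nu),\qquad F(\nu):=(1-\alpha_k\nu)G(\nu).
$$
Since $\theta_j=0$ for $k<j<l$, we have $\nu Z_{lk}=1-F$. Consequently, on $\mathcal V$,
$$
|U_k(1-F)|\lesssim\zeta^3,\qquad U_l=U_kF-\theta_k\alpha_kU_kG. \tag{17}
$$

Suppose first that $\max_{\mathcal V}|U_k|\le\zeta$. Then $|U_kF|\lesssim\zeta$ by (17). If $\alpha_k\ne0$, we can write $U_kF=(1/\alpha_k-\nu)\,\alpha_kU_kG$, so the second bound in Lemma 1(iii) gives $|\alpha_kU_kG|\lesssim\zeta$. This also holds trivially if $\alpha_k=0$. Hence $|U_l|\lesssim\zeta$, and evaluation at $\nu=\underline\nu$ gives (A).

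Suppose instead that $\max_{\mathcal V}|U_k|>\zeta$. By Markov's inequality, $|U_k|\ge\zeta/2$ on a subinterval of length $|\mathcal V|/(4N^2)$. On that subinterval, (17) gives $|1-F|\lesssim\zeta^2$, and Markov's inequality gives $|F'|,|F''|\lesssim\zeta^2$. Therefore
$$
\sum_{k\le j<l}\frac{\alpha_j^2}{(1-\alpha_j\nu)^2}=\frac{(F')^2-FF''}{F^2}\lesssim\zeta^2 .
$$
The stepsizes are real, so $|\alpha_j|\lesssim\zeta$ for $k\le j<l$. Since $p^k$, $\theta_k$, and the inputs are bounded, (6) gives (B).

*4) The chain cannot advance.* Let $\zeta'\lesssim\zeta$ be a common bound in (A) and (B) for all consecutive near times in $[k_i,k_{i+2}]$. At near times, $\|p^k-(z_i,z_{i+1})\|\le\tau/5$. If $k\le k_{i+2}$ and $s_{i+1}^k\ne0$, then $z_i-z_{i+1}>\tau$ or $z_{i+1}>\tau$. In either case, $\|p^k\|>\tau/2$.

We prove by induction that, at the $j$th near time after $k_i$, the point $p$ lies within $j\zeta'$ of a line through the origin whose angle with the first axis is at most $4j^2\zeta'/\tau$. This holds for $j=0$ because $p^{k_i}=0$. The inductive step has three cases.

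- In case (B), keep the same line.
- In case (A) with $s_{i+1}^k=0$, use the first axis.
- In case (A) with $s_{i+1}^k\ne0$, use the line $w^\perp$. The point $p^k$ has norm above $\tau/2$, and it lies within $j\zeta'$ of the old line and within $\zeta'$ of the new one. The angle between the two lines is therefore at most $\pi(j+1)\zeta'/\tau$.

There are at most $N$ near times after $k_i$, and $\|p\|<r_1$ at each of them. Thus the second entry of $p^{k_{i+2}}$ has magnitude $\lesssim\zeta/\tau=\tau^{4/3}$. However, $z_{i+1}>\tau$ at time $k_{i+2}$, so this entry exceeds $4\tau/5$. Since $N$ is polylogarithmic in $1/\tau$, this is a contradiction for small $\epsilon$. This proves (16). ∎

## References

[1] L. Lessard, B. Recht, and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM J. Optim.*, vol. 26, 2016.

[2] S. Zhang, W. Wu, Z. Li, J. Chen, and T. T. Georgiou, "Frequency-domain analysis of distributed optimization: Fundamental convergence rate and optimal algorithm synthesis," *IEEE Trans. Automat. Control*, vol. 69, 2024.

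[3] B. A. Francis and W. M. Wonham, "The internal model principle of control theory," *Automatica*, vol. 12, 1976.

[4] I. K. Ozaslan, W. Wu, J. Chen, T. T. Georgiou, and M. R. Jovanović, "Automated algorithm design for convex optimization problems with linear equality constraints," arXiv:2509.20746, 2025.

[5] I. K. Ozaslan, T. T. Georgiou, and M. R. Jovanović, "Automated algorithm design via Nevanlinna-Pick interpolation," arXiv:2509.21416, 2025.

[6] A. Sundararajan, B. Van Scoy, and L. Lessard, "A canonical form for first-order distributed optimization algorithms," in *Proc. Amer. Control Conf.*, 2019.

[7] A. Salim, L. Condat, D. Kovalev, and P. Richtárik, "An optimal algorithm for strongly convex minimization under affine constraints," in *Proc. AISTATS*, 2022.

[8] L. Chen and J. Wei, "Accelerated transformed primal dual methods for smooth convex optimization problems with affine equality constraints," arXiv:2611.17026, 2026.

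[9] P. P. Khargonekar, K. Poolla, and A. Tannenbaum, "Robust control of linear time-invariant plants using periodic compensation," *IEEE Trans. Automat. Control*, vol. 30, 1985.

[10] J. M. Altschuler and P. A. Parrilo, "Acceleration by stepsize hedging: Multi-step descent and the silver stepsize schedule," *J. ACM*, vol. 72, 2025.

[11] H. Shugart and J. M. Altschuler, "Negative stepsizes make gradient-descent-ascent converge," arXiv preprint, 2025.

[12] A. S. Berahas, R. Bollapragada, N. S. Keskar, and E. Wei, "Balancing communication and computation in distributed optimization," *IEEE Trans. Automat. Control*, vol. 64, 2019.

[13] H. Li, C. Fang, W. Yin, and Z. Lin, "Decentralized accelerated gradient methods with increasing penalty parameters," *IEEE Trans. Signal Process.*, vol. 68, 2020.

[14] T. J. Rivlin, *Chebyshev Polynomials*, 2nd ed. Wiley, 1990.

[15] P.-L. Lions and B. Mercier, "Splitting algorithms for the sum of two nonlinear operators," *SIAM J. Numer. Anal.*, vol. 16, 1979.

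[16] C. Guille-Escuret, A. Ibrahim, B. Goujaud, and I. Mitliagkas, "Gradient descent is optimal under lower restricted secant inequality and upper error bound," in *Proc. NeurIPS*, 2022.

[17] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[18] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," in *Proc. NeurIPS*, 2016.
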